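# Two More Steps of Patience: A Sharp Threshold for Discount Interventions on Humans Who Anticipate Them

Claude

*Autonomous unpublished manuscript*

## Abstract

In Behavior Model Reinforcement Learning (BMRL), an artificial intelligence (AI) agent raises a person's discount factor for one step at a time, and the person plans as though each change were permanent. We ask what the AI can do when the person knows that the change is temporary and knows the AI's policy. Suppose the intervention lengthens the horizon $H=1/(1-\gamma)$ to $H'$. For chainworlds without disengagement or loss of progress, we find a sharp threshold at

$$H'=H+2+\frac1{H-1}.$$

Below it, no AI policy can move a person who is far from the goal. Above it, given a suitable effort level and a fixed, sufficiently large goal reward, the AI can bring the person to the goal from *every* distance. With finer effort levels and an arbitrarily small fine that is never levied, this happens in *every* equilibrium. We then consider an arbitrary communicating Markov decision process (MDP). As $H\to\infty$ and $H'-H\to d$, we determine the lowest long-run reward to which the AI can hold the person, for all but countably many $d$. The answer interpolates between optimal behavior for $d\le2$ and a folk theorem as $d\to\infty$.

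## 1 Introduction

Physical therapy (PT) demands effort now in exchange for recovery much later. Nofshin et al. [15] call such tasks *frictionful* and propose BMRL as a framework for assisting with them. The human plans in an MDP, and the AI temporarily changes its parameters. The distinctive intervention, which we call a *nudge*, raises the discount factor from $\gamma$ to $\gamma'$ for one step. In their chainworld model, states fall into three windows. Near the goal the human needs no help, farther away a nudge makes them work, and beyond that no intervention is effective.

This picture assumes that the human never notices the pattern. A nudged patient plans to remain patient forever, and an unnudged patient never expects a nudge. After months with the same app, the patient may know better. *What can the AI do to a human who anticipates it?*

One might expect the far window to remain out of reach. There, the nudged and unnudged human have the same rewards and agree that resting forever is optimal. However, they disagree about which way of working is worse. The AI decides which of them acts next, so it can answer a refusal by one with a schedule that the other will accept. Whether these threats sustain each other depends on the number

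$$\kappa=\frac{\gamma\gamma'(1-\gamma)}{1-\gamma'}=\frac{(H-1)(H'-1)}{H^2},\qquad H=\frac1{1-\gamma},\quad H'=\frac1{1-\gamma'}.\tag{1}$$

We have $\kappa>1$ exactly when $H'>H+2+1/(H-1)$.

In this paper, we show that the far window survives when $\kappa<1$ (Theorem 1) and can disappear when $\kappa>1$ (Theorem 2). For the original binary actions, we locate the threshold to within $5/\sqrt H$ steps. An arbitrarily small fine removes any dependence on equilibrium selection (Theorem 3). Finally, we measure the AI's control in every communicating MDP by a reward-shaping problem (Theorem 4).

## 2 Related Works

*Interventions on boundedly rational planners.* We take the temporary discount intervention and the chainworld from [15]. A related literature guides present-biased agents by changing their rewards or their task graph [3, 11]. In our setting the task is fixed, and the AI chooses the discount factor.

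*Sophisticated agents.* Treating a self-aware agent as a game between successive selves goes back to Strotz [18] and Peleg and Yaari [16]. Lattimore and Hutter [13] and Gan et al. [9] study this game when discounting varies exogenously over time. Bernheim, Ray and Yeltekin [5] show how a present-biased saver can enforce personal rules through equilibrium self-punishment. Our human, left alone, is time-consistent and cannot enforce any suboptimal rule. We determine how large an intervention creates that ability.

*Games with unequal discounting.* Lehrer and Pauzner [14] showed that unequal patience allows players to trade payoffs over time. The closest work to ours is by Guéron, Lamadon and Thomas [10], who show that different discount factors can restore the folk theorem when players share one stage payoff. The idea of targeting a player through the *timing* of a common payoff comes from this literature. General folk theorems appear in [7, 19].

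These results concern simultaneous moves. With asynchronous moves and a common discount factor, common payoffs instead give an anti-folk theorem [12]. Our selves move one at a time, and we identify the transition between the two regimes. It occurs when $H'-H$ is bounded, a scale that is invisible when relative patience is held fixed as in [19]. To our knowledge, neither the threshold nor the limit in Theorem 4 was previously known.

Our constructions use player-specific punishments [1], promised values [2], and the backward amplification of an end-game incentive [4, 8].

## 3 BMRL with an Anticipating Human

The human acts in a finite MDP with rewards $r(s,a)$ and transitions $P(s'\mid s,a)$. Fix $0<\gamma<\gamma'<1$ and let $\Delta=\gamma'-\gamma$. For $\delta\in\{\gamma,\gamma'\}$, write $H_\delta=1/(1-\delta)$.

### 3.1 AI agent

The AI commits to a *plan*, which the human knows. At each step, the plan decides whether to nudge and may *request* an action. These choices can be random and can depend on the whole history, which is public. A request has no effect on rewards or transitions. Taking any other action is a *refusal*.

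A *plan with fine* $\eta$ may also subtract $\eta$ from the current reward after seeing the action, at most once in the entire interaction. Plans have no fine unless we say otherwise.

### 3.2 Assumptions on human agent

A *decision point* $h$ is a history ending just after the AI's move. This includes histories containing refusals. The *patient self*, with discount $\gamma'$, acts at nudged decision points. The *baseline self*, with discount $\gamma$, acts at all others.

A strategy assigns a distribution over actions to each decision point. Given a plan and a strategy, let $V_\delta(h)$ be the expected $\delta$-discounted reward from $h$ onward. Let $Q_\delta(h,a)$ be the same quantity when the first action is $a$.

**Definition 1 (Equilibrium).** A strategy is an equilibrium if, at every decision point $h$, every action played with positive probability maximizes $Q_\delta(h,\cdot)$, where $\delta$ is the discount of the self acting at $h$.

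As in [15], the human evaluates the entire future with their current discount factor. The difference is that they now predict their own behavior correctly. If only one self acts from some point onward, equilibrium play from that point is the same as optimal play for that self. This is the one-shot deviation principle of discounted dynamic programming.

## 4 Sustaining effort in chainworlds via a simple bargain

### 4.1 Chainworlds: progress toward a distant goal

We index states by their distance $j\in\{0,\dots,N\}$ from the goal. The human starts at distance $N\ge1$.

- *Actions.* The human chooses an effort $e$ from a finite set $E$ with $\{0,1\}\subseteq E\subseteq[0,1]$.
- *Rewards.* Effort $e$ has reward $-e$. The goal is terminal and has value $r_g>0$.
- *Transitions.* The distance falls by one with probability $e\,p_g$, where $p_g\in(0,1]$. Otherwise it stays the same.

For $E=\{0,1\}$, these are the chainworlds of [15] with unit burden, no disengagement and no loss of progress. That paper uses this subfamily to prove its equivalence theorem. Intermediate efforts represent shorter PT sessions.

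Full effort until the goal has value

$$W_\delta(j)=(r_g+H_\delta)\,\theta_\delta^{\,j}-H_\delta,\qquad \theta_\delta=\frac{\delta p_g}{1-\delta(1-p_g)}\le\delta .$$

Over all integers $j\ge0$, define

$$j_0=\max\{j:W_\gamma(j)\ge0\},\qquad j_1=\max\{j:W_{\gamma'}(j)>0\}.$$

The *intervention window* consists of the distances $j_0<j\le j_1$. Its width does not depend on $N$. The width tends to infinity with $r_g$, because $\theta_\gamma<\theta_{\gamma'}$. Beyond the window, resting forever is optimal for both selves.

### 4.2 Two selves who would rather rest can keep each other working

Ignore the goal for a moment, and consider two arrangements.

- In the *routine*, the AI does not nudge and requests a small effort $u$ every day.
- In the *buyout*, the AI nudges and requests one full session, after which it leaves the human alone forever.

Refusing either arrangement starts the other on the next day.

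The baseline self strictly prefers the routine to tomorrow's buyout if $uH<\gamma$. The patient self strictly prefers the buyout to a routine starting tomorrow if $1<\gamma'uH'$. Both hold when

$$\frac{1-\gamma'}{\gamma'}<u<\gamma(1-\gamma),\tag{2}$$

and this interval is nonempty exactly when $\kappa>1$. For example, let $\gamma=0.6$, $\gamma'=0.9$ and $u=0.2$.

| Acting self | Request | Cost of complying | Least cost of refusing |
|---|---|---|---|
| Baseline | Routine | $0.5$ | $0.6$ |
| Patient | Buyout | $1$ | $1.8$ |

The human follows the routine forever, and no nudge is ever sent. The experiments in [15] use $\Delta=0.3$. For that effect size and $\gamma<0.7$, we have $\kappa>1$ exactly when $\gamma>1/2$.

## 5 Theoretical analysis: When can the AI reach a distant human?

### 5.1 Below the threshold, no plan reaches far

The bargain is one of many possible plans. Our first result shows that memory, randomization and more elaborate punishments cannot lower its threshold.

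**Theorem 1 (Bounded reach).** *Suppose $\kappa<1$. There are $C<\infty$ and $\lambda\in(0,1)$, depending only on $\gamma$ and $\gamma'$, with the following property. For every chainworld, every plan with fine $\eta\ge0$ and every equilibrium, each effort $e$ played at distance $j$ satisfies*

$$e\le C\,(\eta+r_g\lambda^j).$$

The proof is in Appendix A. If $C\eta$ is below the smallest positive effort, the human never works beyond a distance that is independent of $N$. This distance grows at most logarithmically in $r_g$, as it does for a human who does not anticipate the AI.

### 5.2 Above the threshold, every distance is reachable

**Definition 2 (Success).** An equilibrium is *$C$-successful* if the human reaches the goal in expected time at most $CN/p_g$ and, with probability one, is never fined and is never nudged at a distance greater than $j_1$.

**Theorem 2 (Unbounded reach).** *There is an absolute constant $H_0$ for which the following holds. Suppose that either*

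1. *$\kappa>1$ and $E$ contains an effort $u$ satisfying (2); or*
2. *$E=\{0,1\}$, $H\ge H_0$, and $H'\ge H+2+5/\sqrt H$.*

*Then there are $w$ and $C$, depending only on $\gamma,\gamma'$ and $E$, such that every chainworld with $j_1-j_0\ge w$ has a plan with a $C$-successful equilibrium.*

The proof is in Appendix B.2. Since $w$ does not depend on $N$, one fixed goal reward supports a task of any length. The window is needed because the supply of work runs out at the goal, which could unravel the bargain. Inside the window, the AI has another threat available: it can nudge the human through a long stretch of full effort.

### 5.3 An arbitrarily small fine makes success inevitable

Theorem 2 provides one equilibrium. The human could instead ignore all requests beyond the window and expect their future selves to do the same. A small fine, such as the loss of a badge, rules this out.

**Theorem 3 (Success in every equilibrium).** *Suppose $\kappa>1$ and $\eta>0$. There are a finite effort set $E$ and constants $w,C$, depending only on $\gamma,\gamma'$ and $\eta$, with the following property. Every chainworld with effort set $E$ and $j_1-j_0\ge w$ has a plan with fine $\eta$ for which an equilibrium exists and every equilibrium is $C$-successful.*

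The proof is in Appendix B.3. The fine enforces a tiny buyout, which enforces a short routine, which enforces a larger buyout. Each round can multiply the enforceable effort by almost $\kappa$. After $O(1+\log(1/\eta))$ rounds for small $\eta$, it reaches a full session. Every punishment has bounded length, so the human's response follows by backward induction.

## 6 Theoretical analysis: How much control does the AI gain?

We now leave chainworlds. Let the human's MDP be *communicating*, meaning that each state can be reached from every other under some policy. Assume that the best and worst long-run average rewards differ. Normalize them to $1$ and $0$ by a positive affine change of rewards, which does not affect equilibria.

For a potential $\phi$ on states, write $P\phi(s,a)=\sum_{s'}P(s'\mid s,a)\phi(s')$ and define the shaped reward

$$r_\phi(s,a)=r(s,a)+P\phi(s,a)-\phi(s).$$

The average-reward optimality equations for communicating MDPs [17, Chapters 8–9] provide potentials $\phi^+$ and $\phi^-$ such that

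$$\max_a r_{\phi^+}(s,a)=1,\qquad \min_a r_{\phi^-}(s,a)=0\qquad\text{for every }s.\tag{3}$$

**Definition 3 (Enforceable level).** For $d\ge0$, a level $\ell\in[0,1]$ is *$d$-enforceable* if some potential $\phi$ satisfies, at every state $s$,

$$\min_a r_\phi(s,a)\le\ell,\qquad \max_a r_\phi(s,a)\le\ell+\frac d2\,\ell\ln\frac1\ell .\tag{4}$$

Here $0\ln(1/0)=0$. Let $\ell^*(d)$ be the infimum of the $d$-enforceable levels.

Level $1$ is always enforceable by (3), and $\ell^*$ is nonincreasing. Let $F(\gamma,\gamma')$ be the infimum of

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,r_t$$

over start states, plans and equilibria. It is the lowest long-run reward to which the AI can hold the human.

**Theorem 4 (Limit of the AI's control).** *Fix a communicating MDP. Let $H\to\infty$ and $H'-H\to d<\infty$.*

1. *$\liminf F(\gamma,\gamma')\ge\ell^*(d)$.*
2. *If $0\le\tilde d<d$, then $\limsup F(\gamma,\gamma')\le\ell^*(\tilde d)$. Moreover, let $\pi$ be any stationary policy whose average reward exceeds $\ell^*(\tilde d)$ from every state. For all large $H$, there are a plan and an equilibrium in which the human follows $\pi$ forever and is never nudged.*

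*In particular, $F(\gamma,\gamma')\to\ell^*(d)$ at every continuity point of $\ell^*$.*

The proof is in Appendix C. For comparison, a human who does not anticipate the AI earns the optimal average reward for all large $H$, by Blackwell optimality [6]. Three consequences of Theorem 4 follow.

***Two steps are necessary in every communicating MDP.*** Shaping preserves average rewards, so $\max_{s,a}r_\phi(s,a)\ge1$. Thus (4) implies

$$2(1-\ell)\le d\,\ell\ln(1/\ell).\tag{5}$$

The function $\ell\ln(1/\ell)/(1-\ell)$ increases from $0$ to $1$ on $(0,1)$. Hence $\ell^*(d)=1$ for $d\le2$.

***A daily habit attains the bound.*** Take one state, with reward $0$ for exercising and $1$ for resting. Then (4) is equivalent to (5). The table shows the limiting share of days on which the AI can make the human exercise, although exercise has no benefit to either self.

| Extra horizon $d$ | $\le2$ | $3$ | $4$ | $10$ |
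|---|---|---|---|---|
| $1-\ell^*(d)$, rounded | $0$ | $0.53$ | $0.72$ | $0.93$ |

***A bounded extension gives almost complete control.*** Taking $\phi=\phi^-$ shows that each $\ell\in(0,1)$ is enforceable for large enough $d$. Therefore $\ell^*(d)\to0$ as $d\to\infty$. For each fixed $d$, the relative change $H'/H-1$ in the horizon tends to zero.

## 7 Conclusion and Future Work

For a human who anticipates it, a temporary discount intervention can also serve as an enforcement device. We located the point at which this begins and characterized the resulting control in the long-horizon limit.

Nofshin et al. [15] caution that the AI must not manipulate the human. Our results show that manipulation is possible even when the AI publishes its policy and leaves rewards unchanged. It can sustain behavior that both selves consider worse than doing nothing. A record of delivered nudges need not reveal this, since the record can be empty.

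Several questions remain. We did not settle the boundary $\kappa=1$, the exact finite-$H$ threshold for binary effort, or the limit at discontinuities of $\ell^*$. Our theorems do not cover absorbing disengagement, which would let the human escape a punishment. We obtain success in every equilibrium only under the conditions of Theorem 3. Finally, we assumed known parameters and exact anticipation. Whether people respond to such plans is an empirical question.

## References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56, 1988.

[2] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.

[3] T. Belova, Y. Dementiev, A. Ignatiev and D. Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.

[4] J.-P. Benoît and V. Krishna. Finitely repeated games. *Econometrica* 53, 1985.

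[5] B. D. Bernheim, D. Ray and Ş. Yeltekin. Poverty and self-control. *Econometrica* 83, 2015.

[6] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics* 33, 1962.

[7] B. Chen and S. Takahashi. A folk theorem for repeated games with unequal discounting. *Games and Economic Behavior* 76, 2012.

[8] C. Chou and J. Geanakoplos. The power of commitment. Cowles Foundation Discussion Paper, 1988.

[9] J. Gan, A. Hennes, R. Majumdar, D. Mandal and G. Radanovic. Markov decision processes with time-varying geometric discounting. *AAAI*, 2023.

[10] Y. Guéron, T. Lamadon and C. D. Thomas. On the folk theorem with one-dimensional payoffs and different discount factors. *Games and Economic Behavior* 73, 2011.

[11] J. Kleinberg, S. Oren and M. Raghavan. Planning problems for sophisticated agents with present bias. *EC*, 2016.

[12] R. Lagunoff and A. Matsui. Asynchronous choice in repeated coordination games. *Econometrica* 65, 1997.

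[13] T. Lattimore and M. Hutter. General time consistent discounting. *Theoretical Computer Science* 519, 2014.

[14] E. Lehrer and A. Pauzner. Repeated games with differential time preferences. *Econometrica* 67, 1999.

[15] E. Nofshin, S. Swaroop, W. Pan, S. Murphy and F. Doshi-Velez. Reinforcement learning interventions on boundedly rational human agents in frictionful tasks. *AAMAS*, 2024. arXiv:2401.14923.

[16] B. Peleg and M. E. Yaari. On the existence of a consistent course of action when tastes are changing. *Review of Economic Studies* 40, 1973.

[17] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[18] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23, 1955.

[19] T. Sugaya. Characterizing the limit set of perfect and public equilibrium payoffs with unequal discounting. *Theoretical Economics* 10, 2015.

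## A Proof that reach is bounded below the threshold

We prove Theorem 1. Fix a plan and an equilibrium. Let $X(h)$ and $Y(h)$ be the expected total effort from $h$ onward, discounted by $\gamma$ and $\gamma'$ respectively. Put $Z=Y-X\ge0$.

Let $\lambda\in(\gamma',1)$, to be chosen below. Give a decision point at distance $j$ the weight $\omega(h)=\eta+r_g\lambda^j$. Let $\bar X,\bar Y,\bar Z$ be the suprema of $X/\omega$, $Y/\omega$, $Z/\omega$. They are finite because $N$ is finite.

**The option to rest bounds the acting self's effort.** At an unnudged point, $V_\gamma(h)\le-X(h)+r_g\lambda^j$. Resting preserves the distance, so $Q_\gamma(h,0)\ge-\eta-\gamma\bar X\omega(h)$. The same argument applies to the patient self. Definition 1 therefore gives

$$X\le(\gamma\bar X+1)\,\omega\ \text{ at unnudged points},\qquad Y\le(\gamma'\bar Y+1)\,\omega\ \text{ at nudged points}.$$

Since $X\le Y$, we get $\bar X\le\max\{\gamma\bar X+1,\ \gamma'\bar Y+1\}$, and so $\bar X\le\gamma'\bar Y+H$. Put

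$$K_0=\gamma\gamma'\bar Y+H,\qquad K_1=\gamma'\bar Y+1.$$

Then $X\le K_0\omega$ at unnudged points and $Y\le K_1\omega$ at nudged points.

**These bounds limit the disagreement between the selves.** Let $h'$ be the next decision point, with $X=Y=0$ at the goal. The current effort cancels in $Z$, so

$$Z(h)=\mathbb E\,[\gamma'Y(h')-\gamma X(h')].$$

Write the bracket as $\gamma'Z+\Delta X$ if $h'$ is unnudged, and as $\gamma Z+\Delta Y$ if it is nudged. Since $\omega(h')\le\omega(h)/\lambda$,

$$\lambda\bar Z\le\max\{\gamma'\bar Z+\Delta K_0,\ \gamma\bar Z+\Delta K_1\}.$$

Hence

$$\bar Z\le\max\Big\{\frac{\Delta K_0}{\lambda-\gamma'},\ \frac{\Delta K_1}{\lambda-\gamma}\Big\}.$$

**The bounds contract.** We have $\bar Y\le\max\{K_1,K_0+\bar Z\}$. Substituting gives $\bar Y\le c(\lambda)\bar Y+C_0$, where $C_0$ depends only on $\gamma,\gamma',\lambda$, and

$$c(\lambda)=\max\Big\{\gamma',\ \ \gamma\gamma'\Big(1+\frac{\Delta}{\lambda-\gamma'}\Big),\ \ \gamma\gamma'+\frac{\gamma'\Delta}{\lambda-\gamma}\Big\}.$$

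At $\lambda=1$, the second entry is $\kappa$ and the third is $\gamma'(1+\gamma-H/H')$. The assumption $\kappa<1$ says that $H/H'>\gamma\gamma'$. The third entry is therefore less than

$$\gamma'\big(1+\gamma(1-\gamma')\big)<\gamma'(2-\gamma')<1.$$

By continuity, we can fix $\lambda<1$ with $c(\lambda)<1$. Then $\bar Y\le C_0/(1-c(\lambda))$.

Finally, if the self with discount $\delta$ plays $e$ at $h$, then

$$-e+r_g\lambda^j\ge Q_\delta(h,e)\ge Q_\delta(h,0)\ge-\eta-\bar Y\omega(h).$$

Thus $e\le(1+\bar Y)\,\omega(h)$. ∎

## B Plans for chainworlds above the threshold

We describe each plan by *modes*. A change of mode takes effect at the next step. Throughout, $j_1>j_0$.

### B.1 Three basic modes

The recursion $W_\delta(j)=-1+\delta[p_gW_\delta(j-1)+(1-p_g)W_\delta(j)]$ shows that effort $e$ followed by full effort has value

$$e\,W_\delta(j)+(1-e)\,\delta W_\delta(j).\tag{6}$$

It also shows that $W_\delta(j)$ has the sign of $-1+\delta p_gW_\delta(j-1)$. It follows that $\max\{0,W_\delta\}$ solves the Bellman optimality equation. Full effort is uniquely optimal where $W_\delta>0$, and rest is uniquely optimal where $W_\delta<0$.

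- **Idle.** The AI never intervenes again, and the human plays a $\gamma$-optimal policy. At distances above $j_0$, the human rests forever and both selves have value $0$.

- **Push.** The AI nudges at every step, and the human plays a $\gamma'$-optimal policy. From a distance $j\le j_1$, the human uses full effort, so the baseline value is $W_\gamma(j)\ge-H$. Since $W_\gamma(j_0+1)<0$ and $\theta_\gamma\le\gamma$,
$$W_\gamma(j)<-H\,(1-\gamma^{\,j-j_0-1})\qquad\text{for }j>j_0.\tag{7}$$

- **Pause($n$).** Starting at distance $j_1$, the AI requests rest for $n$ unnudged steps and then begins Push. A refusal begins Push at once.

Compliance in Pause is strictly optimal, by backward induction. Indeed, $W_\gamma(j_1)<0$, so complying is worth at least $\gamma W_\gamma(j_1)$, while (6) shows that any positive effort is worth less. The initial baseline value of Pause($n$) is at least $-\gamma^nH$.

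If $N\le j_1$, Push alone proves Theorems 2 and 3. We therefore assume $N>j_1$.

### B.2 Proof that every distance is reachable

For real $k\ge0$, let

$$B_\delta(k)=\sum_{0\le t<\lfloor k\rfloor}\delta^t+(k-\lfloor k\rfloor)\,\delta^{\lfloor k\rfloor}.$$

A *bargain* consists of a positive effort $u\in E$, an integer $m\ge1$ and a real $k\ge1$ such that

$$\frac u{1-\gamma^m}<\gamma B_\gamma(k),\qquad B_{\gamma'}(k)<\frac{\gamma'u}{1-\gamma'^{\,m}}.\tag{8}$$

**A bargain gives the conclusion of Theorem 2.** Choose an integer $n\ge1$ such that

$$\frac u{1-\gamma^m}+\gamma^nH<\gamma B_\gamma(k),\qquad B_{\gamma'}(k)<\gamma'\Big(\frac u{1-\gamma'^{\,m}}-\gamma'^{\,n}H'\Big).\tag{9}$$

Put $K=\lceil k\rceil$, $w=2K+n+1$ and $j_2=j_1-K-n$. If $j_1-j_0\ge w$, then $j_2-j_0-1\ge K$. The plan starts in Main and has three further modes.

- **Main.** Do not nudge. Request $u$ at steps $0,m,2m,\dots$ of the mode, and rest otherwise. A refusal starts Buyout. Reaching distance $j_1$ by complying starts Pause($n$).
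- **Buyout.** Nudge and request full effort for $\lfloor k\rfloor$ steps. Then toss a coin, and with probability $k-\lfloor k\rfloor$ do so for one more step. Afterward start Idle. A refusal starts Routine.
- **Routine.** Do not nudge, and make the same requests as in Main. Reaching distance $j_2$ by complying starts Idle. A refusal made at a distance above $j_1$ starts Buyout, and any other refusal starts Push.

Let the human comply with every request. We check each self in turn.

Buyout always starts at a distance of at least $j_1$, so it ends at a distance of at least $j_1-K>j_0$. Its initial value is thus $-B_\delta(k)$ for each $\delta$. At every decision point within it, the patient value is at least $-B_{\gamma'}(k)$.

Routine starts at a distance of at least $j_2+n$, so it lasts at least $n$ steps. Its initial patient value is at most $-u/(1-\gamma'^{\,m})+\gamma'^{\,n}H'$. A refusal has immediate reward at most $0$. The second inequality in (9) therefore shows that the patient self complies in Buyout.

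At every decision point in Main or Routine, the baseline value is at least $-u/(1-\gamma^m)-\gamma^nH$. A refusal starts either Buyout, or Push at a distance in $[j_2,j_1]$. In both cases the new mode has baseline value at most $-B_\gamma(k)$, using (7) for Push. The first inequality in (9) shows that the baseline self complies.

Together with Appendix B.1, this proves that the strategy is an equilibrium. Its path is Main, Pause, Push. Its expected duration is at most $mN/(up_g)+n$.

**A bargain exists in case 1.** Take $m=k=1$. Then (8) is (2).

**A bargain exists in case 2.** Take $u=1$ and $m=\lceil\sqrt H\rceil$. Uniformly for $t\le2\sqrt H$, we have $B_\gamma(t)=t+O(1)$. So, for large $H$, there is $k_0=\sqrt H+O(1)$ with

$$\gamma B_\gamma(k_0)=\frac1{1-\gamma^m}=\frac H{B_\gamma(m)}.$$

It suffices to prove the second inequality in (8) at $k_0$, since a slightly larger $k$ then satisfies both. Using $B_{\gamma'}(t)\le(\gamma'/\gamma)^tB_\gamma(t)$,

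$$\frac{B_{\gamma'}(k_0)\,(1-\gamma'^{\,m})}{\gamma'}=\frac{B_{\gamma'}(k_0)\,B_{\gamma'}(m)}{\gamma'H'}\le\frac{(\gamma'/\gamma)^{k_0+m}}{\kappa}.$$

We therefore need $f=\ln\kappa-(k_0+m)\ln(\gamma'/\gamma)$ to be positive. For large $H$,

$$\frac{\partial f}{\partial\gamma'}=\frac{H'-k_0-m}{\gamma'}>0,$$

so it is enough to consider $H'=H+2+5/\sqrt H$. There,

$$\ln\kappa=(5+o(1))H^{-3/2},\qquad \ln(\gamma'/\gamma)=(2+o(1))H^{-2}.$$

Since $k_0+m=(2+o(1))\sqrt H$, we get $f=(1+o(1))H^{-3/2}>0$. ∎

### B.3 Proof that every equilibrium succeeds

We prove Theorem 3. Choose $u$ satisfying (2). Then choose $\mu>1$ and integers $n,J\ge1$ with

$$\mu<\gamma'uB_{\gamma'}(n),\qquad uH+\gamma^nH<\gamma,\qquad \mu^{1-J}<\eta .$$

Let $e_i=\mu^{i-J}$ for $1\le i\le J$. Put $E=\{0\}\cup\{e_i,\,ue_i:1\le i\le J\}$ and $w=J(n+1)+1$. The plan starts in Main.

- **Main.** Request $u$ at every step without nudging. A refusal starts Buyout$_J$. Reaching distance $j_1$ by complying starts Pause($n$).
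- **Buyout$_i$.** Nudge once and request $e_i$. Compliance starts Idle. If $i>1$, a refusal starts Routine$_{i-1}$. If $i=1$, a refusal incurs the fine and starts Idle.
- **Routine$_i$, for $i<J$.** Request $ue_i$ for $n$ unnudged steps, then start Idle. A refusal starts Buyout$_i$.

After a refusal in Main, Idle begins within $J(n+1)$ steps, whatever the human does. It therefore begins at a distance above $j_0$, where both selves have value $0$ in every equilibrium. Backward induction now determines play.

1. In Buyout$_1$, complying costs $e_1<\eta$, and refusing costs at least $\eta$.
2. Suppose the human complies in Buyout$_i$, and work backward through Routine$_i$. At each step, complying costs the baseline self at most $ue_iH<\gamma e_i$. Refusing costs at least $\gamma e_i$.
3. Suppose the human complies in Routine$_i$. In Buyout$_{i+1}$, complying costs $\mu e_i$. Refusing costs the patient self at least $\gamma'ue_iB_{\gamma'}(n)>\mu e_i$.

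Thus the values at all exits from Main are the same in every equilibrium. Only the baseline self acts in Main, so the one-shot deviation principle says that its play there is optimal given these exit values. Complying throughout costs at most $uH+\gamma^nH<\gamma$. A refusal costs at least $\gamma e_J=\gamma$.

Hence every equilibrium complies throughout, and the same inequalities show that compliance is an equilibrium. The expected duration is at most $N/(up_g)+n$, and the fine is never levied. ∎

## C Proofs for communicating MDPs

We prove Theorem 4. All asymptotics refer to $H\to\infty$ and $H'-H\to d$. Implicit constants may depend on the MDP and on quantities fixed before taking this limit, but not on the history.

### C.1 Comparing the values of the two selves

Fix any plan and strategy, and a decision point $h$. Let $h_t$ be the decision point $t$ steps later. Define

$$x_t=\mathbb E\,[V_\gamma(h_t)]/H,\qquad M(h)=\sum_{t\ge1}(1-\gamma')\gamma'^{\,t-1}x_t .$$

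We have $\gamma'^{\,n}-\gamma^n=\Delta\sum_{t=1}^n\gamma'^{\,t-1}\gamma^{n-t}$ and $\Delta HH'=H'-H$. Summing against the expected rewards gives

$$V_{\gamma'}(h)-V_\gamma(h)=(H'-H)\,M(h).$$

In particular, $V_{\gamma'}/H'-V_\gamma/H=O(1/H)$. For any reference level $\ell$, the *centered values* $U_\delta=V_\delta-H_\delta\ell$ satisfy

$$U_{\gamma'}(h)-U_\gamma(h)=(H'-H)\,\big(M(h)-\ell\big).\tag{10}$$

We use two further facts. First, $\mathbb E\,r_t=H(x_t-x_{t+1})+x_{t+1}$, so

$$\sum_{t<T}\mathbb E\,r_t=\sum_{t=1}^Tx_t+H(x_0-x_T).\tag{11}$$

Second, under the weights defining $M$, the variable $t/H$ converges in distribution to a standard exponential. The $x_t$ are uniformly bounded, so limits of $M$ can be computed by bounded convergence. The integral we need is

$$\int_0^\infty e^{-\tau}\min\{L,\ell e^\tau\}\,d\tau=\ell+\ell\ln(L/\ell)\qquad(0\le\ell\le L).\tag{12}$$

### C.2 Proof that equilibria yield an enforceable level

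Take any sequence of plans and equilibria, and put $\ell_H=\inf_hV_\gamma(h)/H$. By (11), the long-run reward is at least $\ell_H$. It suffices to show that every limit point $\ell$ of $\ell_H$ is $d$-enforceable. Pass to a subsequence with $\ell_H\to\ell$.

By summation by parts, shaping changes any expected discounted partial sum of rewards by $O(1)$. Applying this to (3) gives, from every decision point,

$$-O(1/H)\le x_t\le1+O(1/H),\qquad \gamma^tx_t\le x_0+O(1/H).\tag{13}$$

In particular $\ell\in[0,1]$.

Center values at $\ell_H$. Let $\alpha(s)$ and $\beta(s)$ be the infima of $U_\gamma$ and $U_{\gamma'}$ over decision points in state $s$. Every state has such points, because the MDP is communicating. We have $\min_s\alpha(s)=0$. Since $M\ge\ell_H$, equation (10) gives

$$0\le U_{\gamma'}-U_\gamma\le O(1).\tag{14}$$

At a decision point $h$ in state $s$, Definition 1 implies

$$
\begin{aligned}
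U_\gamma(h)&\ge\max_a\,[r-\ell_H+\gamma P\alpha](s,a)&&\text{if $h$ is unnudged},\\
U_{\gamma'}(h)&\ge\max_a\,[r-\ell_H+\gamma'P\beta](s,a)&&\text{if $h$ is nudged}.
\end{aligned}\tag{15}
$$

**The functions $\alpha$ and $\beta$ are bounded.** Trivially $\alpha=O(H)$. Together with (14) and (15), this gives $\alpha(s)\ge P\alpha(s,a)-O(1)$ for every action $a$. Since $\alpha\ge0$, each possible transition satisfies

$$\alpha(s')\le\frac{\alpha(s)+O(1)}{P(s'\mid s,a)}.$$

Following paths from a state where $\alpha=0$ gives $\alpha=O(1)$. Then $\beta=O(1)$ by (14). Pass to a further subsequence on which both converge, and keep the names $\alpha,\beta$ for the limits.

**Near the lowest value, disagreement is limited.** Put $c=\frac d2\ell\ln(1/\ell)$. Along any sequence of decision points with $U_\gamma(h)=O(1)$, we have $x_0\to\ell$. By (13), and (12) with $L=1$, we get $M(h)\le\ell+\ell\ln(1/\ell)+o(1)$. Hence (10) gives

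$$U_{\gamma'}(h)-U_\gamma(h)\le2c+o(1).\tag{16}$$

**The limits produce a potential.** Define

$$T_{\max}\psi(s)=\max_a\,[r-\ell+P\psi](s,a),$$

and define $T_{\min}$ with a minimum in place of the maximum. Both operators are monotone and commute with adding constants. Each value is an average over the actions played, so

$$\alpha\ge T_{\min}\alpha,\qquad \beta\ge T_{\min}\beta.$$

Now apply (15) at decision points that approach the two infima. Using (16) for $\alpha$ and (14) for $\beta$, we obtain, state by state,

$$\alpha\ge\min\{T_{\max}\alpha,\ T_{\max}\beta-2c\},\qquad \beta\ge\min\{T_{\max}\alpha,\ T_{\max}\beta\}.$$

Let $\phi=\min\{\alpha+c,\beta\}$. Then $T_{\max}\alpha\ge T_{\max}\phi-c$ and $T_{\max}\beta\ge T_{\max}\phi$. So both $\alpha+c$ and $\beta$ are at least $T_{\max}\phi-c$. Both are also at least $T_{\min}\phi$. Therefore

$$\phi\ge T_{\min}\phi,\qquad \phi\ge T_{\max}\phi-c.$$

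These are the two inequalities in (4). This proves part 1. ∎

### C.3 Proof that enforceable levels yield equilibria

If $\ell^*(\tilde d)=1$, part 2 follows from $F\le1$. Otherwise, take a $\tilde d$-enforceable level $\ell_0<1$, arbitrarily close to $\ell^*(\tilde d)$, with potential $\phi$. By (5), $\ell_0>0$.

Put $c=\frac{\tilde d}2\ell_0\ln(1/\ell_0)$. Since $\tilde d<d$, for every small $\sigma>0$ we can set $\ell=\ell_0+\sigma$ and choose $\ell_1\in(\ell,1)$ with

$$2c<d\,\ell\ln(\ell_1/\ell).\tag{17}$$

At every state,

$$\min_ar_\phi(s,a)\le\ell-\sigma,\qquad \max_ar_\phi(s,a)\le\ell+c-\sigma.\tag{18}$$

Center values at $\ell$. We first construct policies whose values start at a prescribed floor and never fall below it.

**Lemma 5 (Tracking a value).** *Fix $z_0\ge0$ and $L\in[\ell,1)$. For all large $H$, each $\delta\in\{\gamma,\gamma'\}$ and each start state, there is a deterministic history-dependent policy such that:*

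1. *$U_\delta(h_t)\ge\phi(s_t)+z_0$ along every path, with equality at $t=0$;*
2. *$V_\delta(h_t)/H_\delta=\min\{L,\ell\delta^{-t}\}+o(1)$, uniformly over $t$ and paths.*

*Proof.* The policy carries a promised centered value $U_t$, starting from $U_0=\phi(s_0)+z_0$. Write $v_t=\ell+U_t/H_\delta$.

A *step of type* $\psi$ plays an action minimizing $r_\psi(s_t,\cdot)$ if $\psi$ is $\phi$ or $\phi^-$, and maximizing it if $\psi$ is $\phi^+$. Write $U_t=\psi(s_t)+z$. The step sets $U_{t+1}=\psi(s_{t+1})+z'$, where the number $z'$ is chosen so that

$$U_t=r(s_t,a_t)-\ell+\delta\,\mathbb E\,U_{t+1}.\tag{19}$$

Rearranging gives

$$\delta(z'-z)=v_t-r_\psi(s_t,a_t)+O(1/H).\tag{20}$$

Let $D$ be a constant that bounds the absolute values of the three potentials, and also bounds $|U_{t+1}-U_t|$ whenever $v_t\in[0,1]$.

*First phase.* Use type $\phi$ until $U_t\ge\sqrt H$. While $z\ge z_0$, we have $v_t\ge\ell-O(1/H)$. By (18) and (20), $z$ then increases by at least $\sigma/2$ per step. Property 1 therefore holds for the promises in this phase. The phase ends within $O(\sqrt H)$ steps, with $U_t\le\sqrt H+D$.

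*Second phase.* Put $\Theta=H_\delta(L-\ell)+\sqrt H$. From now on, use type $\phi^-$ when $U_t<\Theta$ and type $\phi^+$ otherwise. We claim by induction that

$$\sqrt H-3D\le U_t\le\Theta+3D,$$

and that $|U_t-\Theta|\le3D$ once $U_t$ has reached $\Theta$.

For large $H$, these bounds put $v_t$ in $[\ell,(1+L)/2]$. By (3) and (20), $z$ then rises at steps of type $\phi^-$ and falls at steps of type $\phi^+$. So in a run of consecutive $\phi^-$ steps, $U_t$ never falls more than $2D$ below its starting value. In a run of $\phi^+$ steps, it never rises more than $2D$ above its starting value. The first run starts in $[\sqrt H,\sqrt H+D]$, and each later run starts within $D$ of $\Theta$. This proves the claim, and hence property 1 for the promises.

Before $\Theta$ is reached, equation (20) for type $\phi^-$ says

$$\delta\,(\ell+z'/H_\delta)=\ell+z/H_\delta+O(H^{-2}).$$

Thus $v_t=\ell\delta^{-t}+o(1)$ until $\Theta$ is reached, which takes $O(H)$ steps. Afterward $v_t=L+o(1)$. This is property 2 for the promises.

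The promises are bounded and satisfy (19), so they are the policy's true centered values. ∎

**The plan.** There are two modes, each of which can start from any state.

- **Routine.** Do not nudge. Request the policy of Lemma 5 with $(\delta,z_0,L)=(\gamma,0,\ell)$.
- **Buyout.** Nudge at every step. Request the policy of Lemma 5 with $(\delta,z_0,L)=(\gamma',c,\ell_1)$.

A refusal in either mode starts the other afresh from the next state. Let the human always comply.

At the start of Routine in state $s$, Lemma 5 gives $M=\ell+o(1)$. By (10),

$$U_{\gamma'}=\phi(s)+o(1).$$

In Buyout, $V_\gamma/H$ and $V_{\gamma'}/H'$ differ by $O(1/H)$. At its start, Lemma 5 and (12) thus give $M=\ell+\ell\ln(\ell_1/\ell)+o(1)$. By (10) and (17), for large $H$,

$$U_\gamma=\phi(s)+c-d\,\ell\ln(\ell_1/\ell)+o(1)\le\phi(s)-c .$$

**The baseline self complies.** At a decision point of Routine in state $s$, compliance has centered value at least $\phi(s)$. By (18), refusing with action $a$ has centered value at most

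$$r(s,a)-\ell+\gamma\,\big(P\phi(s,a)-c\big)\le\phi(s)-\sigma+o(1).$$

**The patient self complies.** In Buyout, compliance has centered value at least $\phi(s)+c$. Refusing has centered value at most

$$r(s,a)-\ell+\gamma'P\phi(s,a)+o(1)\le\phi(s)+c-\sigma+o(1).$$

Compliance is therefore an equilibrium for large $H$. By (11), starting in Routine gives long-run reward $\ell+o(1)$. Since $\ell$ can be arbitrarily close to $\ell^*(\tilde d)$, we conclude that $\limsup F\le\ell^*(\tilde d)$.

Finally, let $\pi$ be as in the theorem, and choose $\ell$ strictly below its average reward from every state. The AI requests actions drawn from $\pi$ without nudging, and a refusal starts Buyout. The centered value of compliance tends to $+\infty$, uniformly over states and requested actions. The centered value of a refusal is bounded above. Hence following $\pi$ is part of an equilibrium for all large $H$, and no nudge occurs on its path. ∎
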